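# 1 Penalized Least Squares with Equivalent Penalties

Claude

*Autonomous unpublished manuscript*

How much of the accuracy of penalized least squares survives when the penalty is replaced by an equivalent one? The question comes from Section 3.1 of the note "K-Fold Cross-Validation". A ridge term is added to the penalty there, and the rate is argued to be unchanged because both estimators satisfy the same basic inequality up to constants. That argument compares two upper bounds. We compare the errors themselves.

Let $y_i=g^*(x_i)+\epsilon_i$ for $i=1,\dots,n$, with fixed design points and independent $N(0,\sigma^2)$ errors. Suppose $\mathcal G$ is a vector space of functions that contains $g^*$. Let $\|h\|^2=\frac1n\sum_i h(x_i)^2$, with inner product $\langle\cdot,\cdot\rangle$. For a semi-norm $Q$ on $\mathcal G$, define the fit and its oracle error by

$$\hat g^Q_\lambda=\arg\min_{g\in\mathcal G}\frac12\|y-g\|^2+\lambda Q(g),\qquad \hat{\mathcal E}(Q)=\inf_{\lambda\ge0}\|\hat g^Q_\lambda-g^*\|,\qquad \mathcal E(Q)=E\,\hat{\mathcal E}(Q).$$

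A lower bound on $\mathcal E(Q)$ applies to every way of choosing $\lambda$, including cross-validation. By Lemma 0, penalizing with $Q^v$ for $v\ge1$ gives the same oracle error. The same lemma lets us identify $\mathcal G$ with the space $V\neq\{0\}$ of its restrictions to the design, and project $y$ and $\epsilon$ onto $V$.

Fix a semi-norm $P$. Let $[P]_\kappa$ be the set of semi-norms $Q$ with $P\le Q\le\kappa P$. Let $P^*(z)=\sup\{\langle z,h\rangle:P(h)\le1\}$. For $s,\ell\ge0$ put

$$a(s)=\operatorname{dist}(g^*,\{P\le s\}),\qquad b(\ell)=E\operatorname{dist}(\epsilon,\{P^*\le\ell\}),\qquad F(s,\ell)=a(s)+b(\ell).$$

So the signal is approximated from a ball of $P$, and the noise from a ball of $P^*$. The overlap of these two balls has radius

$$\rho(s,\ell)=\max\{\|h\|:P(h)\le s,\ P^*(h)\le\ell\}\ \le\ \sqrt{s\ell}.$$

We show that the worst and the best equivalent penalties are described by

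$$\delta^+=\inf_{s,\ell}\big\{F(s,\ell)+\rho(s,\ell)\big\},\qquad \delta^-_\kappa=\inf_{s,\ell}\left\{F(s,\ell)+\frac{s\ell}{F(s/\kappa,\ell/\kappa)}\right\}.$$

**Theorem.** Let $\nu=\sigma/\sqrt n$. The following hold for every design, semi-norm $P$, signal $g^*\in\mathcal G$ and $\kappa\ge1$.

(a) Every $Q\in[P]_\kappa$ satisfies
$$\frac{\delta^-_{4\kappa}}{6\kappa}-7\nu\ \le\ \mathcal E(Q)\ \le\ 8\kappa\,\delta^+.$$

(b) Some $Q\in[P]_{12}$, of the form $Q(g)=P(g)+|\langle\zeta,g\rangle|$, has $\mathcal E(Q)\ge\delta^+/72-2\nu$.

(c) Some $Q\in[P]_{6\kappa}$ has $\mathcal E(Q)\le42(\delta^-_\kappa+\nu)$.

Thus both bounds in (a) are attained, up to constants and a parametric term, once $\kappa$ is enlarged by an absolute factor. The penalties in (b) and (c) may depend on the design, $\sigma$ and $g^*$, but not on the realized noise. All errors in this paper are measured at the design points.

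Section 3 gives four further results.

- When $\|g^*\|$ and $\sigma$ are bounded, an equivalent penalty can at worst take the square root of the oracle error, down to the parametric level. This is sharp. In particular, consistency depends only on the equivalence class.
- When $a$ and $b$ behave like powers at the relevant scale, all equivalent penalties have the same rate.
- Between quadratic penalties, the sharp exponent is $2/3$ instead of $1/2$.
- For i.i.d. design and $v=2$, the ridge term of the note costs only a constant factor and a parametric term if $P$ dominates the supremum norm. It can cost a square root, up to a logarithm, if $P$ dominates only the $L^2$ norm.

Upper bounds of the type $F+\sqrt{s\ell}$ are the usual product of the basic inequality (van de Geer, *Empirical Processes in M-Estimation*, 2000, Theorem 10.2; Lederer, Yu and Gaynanova, *Bernoulli*, 2019). Approximating the noise from a dual ball goes back to Meyer's *Oscillating Patterns* (2001); see also Burger, Helin and Kekkonen, "Large noise in variational regularization" (2018). For one given penalty, sharp descriptions in terms of its local geometry are due to Chatterjee (*Ann. Statist.*, 2014), Muro and van de Geer (arXiv:1511.08698), and Oymak and Hassibi (*Found. Comput. Math.*, 2016).

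The closest general lower bounds are those of Bellec (arXiv:1804.01230), which concern small $\lambda$ or large signals. Dalalyan, Hebiri and Lederer (*Bernoulli*, 2017) and Zhang, Wainwright and Jordan (*Electron. J. Stat.*, 2017) construct particular designs on which the Lasso is slow for every $\lambda$. The Theorem holds for every semi-norm, design and signal, and its lower bounds cover all $\lambda$ at once. We know of no earlier description of the errors over an equivalence class.

### Notation

$B=\{P^*\le1\}$ and $B_Q=\{Q^*\le1\}$ are the dual balls. We write $d(\ell)=\operatorname{dist}(\epsilon,\ell B)$, so that $b=Ed$. Let $G=\|g^*\|+\sigma$, and note that $F\le G$. The symbols $\lesssim$ and $\asymp$ hide multiplicative constants, which are absolute unless we say otherwise.

# 2 Proof

Given $s$ and $\ell$, let $u$ be the projection of $g^*$ onto $\{P\le s\}$, and let $z$ be the projection of $\epsilon$ onto $\ell B$. Put $f=\|g^*-u\|+\|\epsilon-z\|$, so that $Ef=F(s,\ell)$. For a fit $\hat g$, write $\Delta=\hat g-g^*$ and $r=y-\hat g=\epsilon-\Delta$.

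### Step 1: Bound $\mathcal E(Q)$ from above

Fix $Q\in[P]_\kappa$ and $s,\ell\ge 0$. We show that

$$\mathcal E(Q)\le2F(s,\ell)+\min\left\{8\kappa\rho(s,\ell),\ 2\sqrt{\kappa s\ell}\right\}.\tag{1}$$

If $\ell=0$, take $\lambda=0$. Otherwise take $\lambda=2\ell$ and let $h=\hat g-u$. Then

$$h=(y-u-z)+(z-r),\qquad\|y-u-z\|\le f.$$

Lemma 1 gives $\langle r,h\rangle\ge2\ell(Q(\hat g)-Q(u))\ge2\ell(P(h)-s-\kappa s)$. Also $\langle z,h\rangle\le\ell P(h)$. Hence

$$\|h\|^2+\ell P(h)\le f\|h\|+4\kappa s\ell.$$

This is the basic inequality, and it gives $\|h\|\le f+2\sqrt{\kappa s\ell}$.

If $\|h\|\ge f$, it also gives $P(h)\le4\kappa s$. Let $h'$ be the projection of $h$ onto $3\kappa\ell B$. This set contains $z-r$, so $\|h-h'\|\le f$. By Lemma 1(i) and (iii), applied with $h$ as the data, $P(h-h')\le P(h)$. Therefore $P(h')\le8\kappa s$ and $P^*(h')\le3\kappa\ell$, so $\|h'\|\le8\kappa\rho(s,\ell)$.

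In all cases $\|h\|\le f+8\kappa\rho(s,\ell)$. Since $\|\Delta\|\le\|h\|+f$, we get (1) and the upper bound in (a).

### Step 2: Construct a bad penalty

The idea is to tilt $P$ along a vector in the overlap, so that the penalty has a slope throughout a neighborhood of $g^*$.

Let $\delta=\delta^+/3$. If $\delta\le\inf b$, then $\zeta=0$ works by Lemma 3. Otherwise take $s=s_\delta$ and $\ell=\ell_\delta$ from Lemma 3. Since $F(s,\ell)\le2\delta$, we have $\rho(s,\ell)\ge\delta$. So there is an $h$ with

$$\|h\|=\delta,\qquad P(h)\le s,\qquad P^*(h)\le\ell.$$

In particular $s\ell\ge\delta^2>0$, and so $b(\ell)=\delta$.

We have $P\ge s$ on the ball $U=\{g:\|g-g^*\|\le\delta\}$. By the minimax theorem, some $\phi\in B$ satisfies $\langle\phi,g\rangle\ge s$ for all $g\in U$.

Next, fit the data $h$ with penalty $tP$, where $t=\delta^2/(4s)$. Call the fit $h_1$ and the residual $t\psi$. Lemma 1 gives $\psi\in B$, $\langle\psi,h_1\rangle=P(h_1)$ and $\|t\psi\|^2\le ts=\delta^2/4$. Hence

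$$\|\psi\|\le2s/\delta,\qquad\|h_1\|\ge\delta/2,\qquad\langle h,h_1\rangle\ge\|h_1\|^2.$$

Replacing $h$ by $-h$ if needed, we may assume $\langle\phi,h_1\rangle\ge0$. Define

$$\chi=\psi+h/\ell,\qquad\zeta=9\phi+\chi,\qquad Q(g)=P(g)+|\langle\zeta,g\rangle|.$$

Then $\chi\in2B$ and $\zeta\in11B$, so $Q\in[P]_{12}$. Also $\|\chi\|\le3s/\delta$, because $\delta/\ell\le s/\delta$. For $g\in U$,

$$|\langle\chi,g\rangle|\le2P(u)+\|\chi\|\,\|g-u\|\le8s.$$

Thus $\langle\zeta,g\rangle>0$ and $\partial Q(g)\subset\zeta+B$ for all $g\in U$.

Now consider any $\lambda$. If $\lambda\le\ell/12$, Lemma 3 gives $\|\Delta\|\ge d(\ell)$. If $\hat g\notin U$, then $\|\Delta\|>\delta$. In the remaining case $r\in\lambda(\zeta+B)$, so

$$\langle r,h_1\rangle\ge\lambda\big(\langle\zeta,h_1\rangle-P(h_1)\big)\ge\frac\lambda\ell\|h_1\|^2\ge\frac{\delta}{24}\|h_1\|.$$

With $\xi=h_1/\|h_1\|$, this gives $\|\Delta\|\ge\langle r-\epsilon,\xi\rangle\ge\delta/24-\langle\epsilon,\xi\rangle$. Combining the three cases,

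$$\hat{\mathcal E}(Q)\ge\delta/24-|d(\ell)-b(\ell)|-|\langle\epsilon,\xi\rangle|.$$

Each subtracted term has mean at most $\nu$ by Lemma 2. This proves (b).

### Step 3: Bound $\mathcal E(Q)$ from below

Fix $Q\in[P]_\kappa$ and let $\delta=\mathcal E(Q)+7\nu$. By Lemma 3, $\delta>\inf b$, so we can take $s=s_\delta$ and $\ell=\ell_\delta$. Put $s_0=s/(4\kappa)$, $\ell_0=\ell/(4\kappa)$ and $F_0=F(s_0,\ell_0)$. We show that

$$F(s,\ell)\le2\delta,\qquad s\ell\le4\kappa\delta F_0.\tag{2}$$

This gives $\delta^-_{4\kappa}\le6\kappa\delta$, which is the lower bound in (a).

Only the second inequality needs proof. We may assume $s\ell>0$, and then $a(s_0)$ and $b(\ell_0)$ are both at least $\delta$. Let $u_0$ and $z_0$ be the projections of $g^*$ and $\epsilon$ at levels $s_0$ and $\ell_0$. The variables

$$\hat{\mathcal E}(Q),\qquad d(\ell),\qquad d(\ell_0),\qquad\langle\epsilon-z_0,g^*-u_0\rangle/a(s_0)$$

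are 1-Lipschitz in $\epsilon$. The last one is odd, so its mean is zero. By Lemma 2, we can fix an outcome at which all four are within $3\nu$ of their means.

At this outcome, some $\lambda$ has $\|\Delta\|<\delta-3\nu\le d(\ell)$. Lemma 3 then gives $P(\hat g)\ge s$ and $\kappa\lambda>\ell$. Let $X=\lambda P(\hat g)$, so that $X\ge s\ell/\kappa$. By Lemma 1,

$$\langle r,\hat g\rangle\ge X,\qquad\langle z_0,\hat g\rangle\le\frac X4,\qquad\langle r,u_0\rangle\le\frac X4,\qquad|\langle z_0,u_0\rangle|\le\frac X{16}.$$

Therefore $\langle r-z_0,\hat g-u_0\rangle\ge\frac7{16}s\ell/\kappa$.

On the other hand, apply Easy Lemma 1 with $p=\epsilon-z_0$ and $q=g^*-u_0$. Since $3\nu\le\delta/2\le F_0/4$,

$$\langle r-z_0,\hat g-u_0\rangle\le3\nu F_0+\delta(F_0+3\nu)\le\frac74\delta F_0.$$

The two bounds give (2).

### Step 4: Construct a good penalty

Fix $s,\ell$, and now write $F=F(s,\ell)$ and $F_0=F(s/\kappa,\ell/\kappa)$. For (c), it is enough to find $Q\in[P]_{6\kappa}$ with

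$$\mathcal E(Q)\le42F+8s\ell/F_0+40\nu.$$

If $s\ell=0$ or $F_0\le40(F+\nu)$, take $Q=P$ and use (1) with $2\sqrt{s\ell}\le F_0+s\ell/F_0$. So suppose $s\ell>0$ and $F_0>40(F+\nu)$. One of the two terms of $F_0$ is at least $F_0/2$.

**Case 1: $a(s/\kappa)\ge F_0/2$.** We give the unit ball a corner in the direction of $u$. Define $Q$ through

$$B_Q=\{z'\in3\kappa B:|\langle z',u\rangle|\le s\}.$$

This set contains $B$, so $Q\in[P]_{3\kappa}$. Also $Q(u)\le s$.

Let $u_0$ be the projection of $g^*$ onto $\{P\le s/\kappa\}$, and let $\xi$ be the unit vector along $g^*-u_0$. Then $\langle\xi,u_0\rangle=(s/\kappa)P^*(\xi)$, so

$$\langle\xi,u\rangle\ge\langle\xi,g^*\rangle-F\ge F_0/4+(s/\kappa)P^*(\xi).$$

Thus $\phi=\xi/\langle\xi,u\rangle$ has $\|\phi\|\le4/F_0$ and $P^*(\phi)\le\kappa/s$. Put

$$r_0=z+(s\ell-\langle z,u\rangle)\phi.$$

The coefficient of $\phi$ lies in $[0,2s\ell]$. Hence $P^*(r_0)\le3\kappa\ell$, and by construction $\langle r_0,u\rangle=s\ell$. So $r_0\in\ell B_Q$, and by Lemma 1, $u$ is the fit to the data $u+r_0$ at $\lambda=\ell$. The fit is 1-Lipschitz in the data, so

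$$\|\hat g^Q_\ell-g^*\|\le\|y-u-r_0\|+\|u-g^*\|\le2f+8s\ell/F_0.$$

(This last device is the subdifferential bound of Oymak and Hassibi.)

**Case 2: $b(\ell/\kappa)\ge F_0/2$.** We let the fit absorb noise along short vectors. Put $t=4s\ell/(\kappa F_0)$ and

$$H=\{h:\|h\|\le t,\ P(h)\le s\},\qquad\mathcal K=\operatorname{conv}\Big(([-u,u]+H)\cup\{P\le s/(3\kappa)\}\Big).$$

Let $Q$ be $2s$ times the gauge of $\mathcal K$. Since $\{P\le s/(3\kappa)\}\subset\mathcal K\subset\{P\le2s\}$, we have $Q\in[P]_{6\kappa}$.

Let $z'$ be the projection of $\epsilon$ onto $3\ell B\cap u^\perp$. By Lemmas 2 and 4, we can fix an outcome with

$$\|\epsilon-z'\|\le b(\ell)+7\nu,\qquad d(\ell/\kappa)\ge F_0/2-3\nu,\qquad\hat{\mathcal E}(Q)\ge\mathcal E(Q)-3\nu.$$

Then $\operatorname{dist}(z',(\ell/\kappa)B)\ge F_0/2-F-10\nu\ge F_0/4$. Let $h$ maximize $\langle z',\cdot\rangle$ over $H$. The formula for the support function of an intersection gives

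$$\langle z',h\rangle=\inf_{z_0}\big\{sP^*(z_0)+t\|z'-z_0\|\big\}\ge\min\{s\ell/\kappa,\ tF_0/4\}=s\ell/\kappa.$$

On $\{P\le s/(3\kappa)\}$, the function $\langle z',\cdot\rangle$ is at most $s\ell/\kappa$. Since $z'\perp u$, the point $u+h$ maximizes it over all of $\mathcal K$. By Lemma 1, $u+h$ is the fit to the data $u+h+z'$ at $\lambda=Q^*(z')$. As in Case 1,

$$\hat{\mathcal E}(Q)\le\|y-u-h-z'\|+\|u+h-g^*\|\le2a(s)+2t+b(\ell)+7\nu.$$

Hence $\mathcal E(Q)\le2F+8s\ell/F_0+10\nu$. This completes the proof of the Theorem.

## 2.1 Lemmas

### 2.1.1 Lemma 0

It is enough to prove the Theorem on $V$. The oracle error is unchanged if $Q$ is replaced by $Q^v$ with $v\ge1$.

**Proof**

The fitted values depend only on the projection of $y$ onto $V$ and on the induced semi-norm $Q_V(h)=\inf\{Q(g):g=h\text{ on the design}\}$. If the minimum over $\mathcal G$ is not attained, we take the fit on $V$ as the definition.

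If $Q\in[P]_\kappa$, then $Q_V\in[P_V]_\kappa$. Conversely, any $N\in[P_V]_\kappa$ is induced by $g\mapsto\max\{P(g),N(g)\}$, which lies in $[P]_\kappa$. Adding $|\langle\zeta,\cdot\rangle|$ commutes with passing to $V$.

Now let $v>1$. A fit $g$ for $\lambda Q^v$ is characterized by $y-g\in\lambda vQ(g)^{v-1}\partial Q(g)$. So it is a fit for $Q$, and every fit for $Q$ with $Q(g)>0$ arises in this way. A fit with $Q(g)=0$ is the projection of $y$ onto $\ker Q$, which is the limit of the fits for $\lambda Q^v$ as $\lambda\to\infty$. Hence the two paths have the same closure.

### 2.1.2 Lemma 1

Let $Q$ be a semi-norm on $V$ and let $\lambda\ge0$.

(i) $g$ is the fit to the data $y$ if and only if $r=y-g$ lies in $\lambda B_Q$ and $\langle r,g\rangle\ge\lambda Q(g)$. In that case equality holds, and $r$ is the projection of $y$ onto $\lambda B_Q$.

(ii) The fit and the residual are odd and 1-Lipschitz functions of $y$.

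(iii) The fit satisfies $Q(g)\le Q(y)$ and $\|r\|^2\le\lambda Q(y)$.

(iv) $Q\in[P]_\kappa$ if and only if $B\subset B_Q\subset\kappa B$.

(This is Moreau's decomposition for a semi-norm.)

**Proof**

$Q$ is the support function of $B_Q$, which gives (iv). The condition in (i) says that $r\in\lambda\partial Q(g)$, and also that $g$ is normal to $\lambda B_Q$ at $r$. Part (ii) holds for the projection onto any closed symmetric convex set. For (iii), compare the criterion at $g$ and at $y$, and note that $\|r\|^2=\langle r,y\rangle-\lambda Q(g)$.

### 2.1.3 Lemma 2

A 1-Lipschitz function of $\epsilon$ has standard deviation at most $\nu$. Given at most eight such functions, there is an outcome at which each is within $3\nu$ of its mean.

**Proof**

In an orthonormal basis of $V$ we have $\epsilon\sim N(0,\nu^2I)$. The first claim is the Gaussian Poincaré inequality. The second follows from Chebyshev's inequality and a union bound.

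### 2.1.4 Lemma 3

For $Q\in[P]_\kappa$, we have $\|\hat g_\lambda^Q-g^*\|\ge d(\kappa\lambda)$ and $\mathcal E(Q)\ge\inf b$.

For $\delta>\inf b$, there are smallest numbers $s_\delta,\ell_\delta\ge0$ with $a(s_\delta)\le\delta$ and $b(\ell_\delta)\le\delta$. Every $g$ within $\delta$ of $g^*$ has $P(g)\ge s_\delta$. If $\ell_\delta>0$, then $b(\ell_\delta)=\delta$.

(The first inequality is Bellec's noise barrier.)

**Proof**

We have $\Delta=\epsilon-r$ with $r\in\kappa\lambda B$. This gives the first inequality, and dominated convergence gives the second. The number $s_\delta$ is the minimum of $P$ over the ball of radius $\delta$ around $g^*$. The claims about $\ell_\delta$ hold because $b$ is nonincreasing, and continuous since $B$ is bounded.

### 2.1.5 Lemma 4

For any fixed $u\in V$ and $\ell\ge0$,

$$E\operatorname{dist}(\epsilon,\,3\ell B\cap u^\perp)\le b(\ell)+4\nu.$$

**Proof**

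Let $z$ be the projection of $\epsilon$ onto $\ell B$, and let $m=E|\langle z,u\rangle|$. We may assume $m>0$. The deterministic vector

$$z_1=E\big[z\operatorname{sign}\langle z,u\rangle\big]$$

lies in $\ell B$ and has $\langle z_1,u\rangle=m$. For a unit vector $\xi$, the variable $\langle z,\xi\rangle$ is odd and 1-Lipschitz, so $E|\langle z,\xi\rangle|\le\nu$. Hence $\|z_1\|\le\nu$.

With probability at least $1/2$ we have $|\langle z,u\rangle|\le2m$. On that event, $z-z_1\langle z,u\rangle/m$ lies in $3\ell B\cap u^\perp$ and within $2\nu$ of $z$. So

$$\operatorname{dist}(\epsilon,3\ell B\cap u^\perp)-d(\ell)$$

has a median at most $2\nu$. Its standard deviation is also at most $2\nu$, and a mean differs from a median by at most one standard deviation.

## 2.2 Easy algebra notes

### 2.2.1 Easy Lemma 1

For all $p,q,\Delta$,

$$\langle p-\Delta,q+\Delta\rangle\le\langle p,q\rangle+(\|p\|+\|q\|)\|\Delta\|.$$

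In particular, every $g$ satisfies

$$\langle y-g,g\rangle\le\langle\epsilon,g^*\rangle+(\|\epsilon\|+\|g^*\|)\|g-g^*\|.\tag{3}$$

**Proof**

The left side equals $\langle p,q\rangle+\langle p-q,\Delta\rangle-\|\Delta\|^2$. For (3), take $p=\epsilon$ and $q=g^*$.

# 3 Corollaries

In the examples of Sections 3.1–3.3, $\sigma=1$ and $\dim V=n$. Subscripts there denote coordinates in an orthonormal basis $e_1,\dots,e_n$, and $g_{3:n}=(g_3,\dots,g_n)$.

## 3.1 An equivalent penalty costs at most a square root

For every $Q\in[P]_\kappa$,

$$\mathcal E(Q)\le\mathcal E(P)+\sqrt{2(\kappa-1)\,G\,(\mathcal E(P)+\nu)}.\tag{4}$$

The exponent $1/2$ cannot be increased. The same bound holds for $J$ separately tuned penalties $Q_j\in[P_j]_\kappa$, with no dependence on $J$.

Along any sequence of problems with $n\to\infty$ and $G$ bounded,

$$\mathcal E(P)\to0\quad\Longleftrightarrow\quad\inf_{s,\ell}\{F(s,\ell)+s\ell\}\to0.$$

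So whenever some choice of $\lambda$ is consistent, the basic inequality is enough to prove that one is.

**Proof**

Let $g,g'$ be the fits for $\lambda P$ and $\lambda Q$, with residuals $r,r'$. By Lemma 1,

$$\|g-g'\|^2=\langle r'-r,g-g'\rangle\le\lambda(Q-P)(g)-\lambda(Q-P)(g')\le(\kappa-1)\langle y-g,g\rangle.$$

Apply (3), take the infimum over $\lambda$, and then take expectations using Cauchy–Schwarz. This gives (4). The argument is unchanged with $\sum_j\lambda_jP_j$ and $\sum_j\lambda_jQ_j$ in place of $\lambda P$ and $\lambda Q$. The equivalence follows from (1) and (2) with $\kappa=1$, since $F_0\le G$.

For sharpness, let $\nu\le\tau$ with $\tau\to0$. Take $g^*=e_1$ and

$$P(g)^2=g_1^2+L^2g_2^2+\tau^{-2}\|g_{3:n}\|^2.\tag{5}$$

The penalty $\frac\tau2P^2$ divides $y_1$ by $1+\tau$, shrinks $y_2$, and divides $y_{3:n}$ by $1+1/\tau$. So $\mathcal E(P)\lesssim\tau$ for every $L$.

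We have $a(s)\ge1-s$ and, for large $n$, $b(\ell)\ge1/2-\ell/\tau$. Thus $F\le1/4$ forces $s\ge1/4$ and $\ell\ge\tau/4$. Take $L=\tau^{-1/2}$. The vector $\sqrt\tau\,e_2/4$ then shows that $\delta^+\ge\sqrt\tau/4$. By part (b), some $Q\in[P]_{12}$ has $\mathcal E(Q)\gtrsim\sqrt\tau$.

The same example shows that $\rho$ cannot be replaced by $\sqrt{s\ell}$ in part (b). For $L=1$ we have $b(\tau)\le3\nu$ and $\rho(1,\tau)\le2\tau$, so every $Q\in[P]_\kappa$ has error $O(\kappa\tau)$. The quantity $\inf(F+\sqrt{s\ell})$ is still at least $\sqrt\tau/4$.

## 3.2 When all equivalent penalties have the same rate

Suppose $s_*,\ell_*>0$ and $A\ge1$ are such that $\delta_*=\sqrt{s_*\ell_*}$ satisfies

$$\min\{a(s_*),b(\ell_*)\}\ge\delta_*/A,\qquad F\left(\frac{s_*}{4\kappa},\frac{\ell_*}{4\kappa}\right)\le A\delta_*.$$

Then every $Q\in[P]_\kappa$ has

$$\frac{\delta_*}{6\kappa A}-7\nu\le\mathcal E(Q)\le16\kappa A\,\delta_*.\tag{6}$$

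(For quadratic penalties, invariance of this kind is classically derived from the Heinz inequality; see Engl, Hanke and Neubauer, *Regularization of Inverse Problems*, 1996. Here $P$ and $Q$ are arbitrary semi-norms.)

For example, take the Sobolev norm $P(g)^2=\sum_jj^{2m}g_j^2$ with $m>1/2$, and let $g_j^*=j^{-\beta-1/2}$. Constants may now depend on $m,\beta,\kappa$, and $n$ is large.

- If $0<\beta<m$, every $Q\in[P]_\kappa$ has $\mathcal E(Q)\asymp n^{-\beta/(2\beta+1)}$, even one designed with knowledge of $g^*$.
- If $\beta>m$, the best error over $[P]_{12}$ is $O(n^{-1/2})$ and the worst is of order $n^{-m/(2m+1)}$.

**Proof**

If $F(s,\ell)<\delta_*/A$, then $s>s_*$ and $\ell>\ell_*$. In that case the second term in $\delta^-_{4\kappa}$ is at least $\delta_*/A$. Hence $\delta^-_{4\kappa}\ge\delta_*/A$. Also $\delta^+\le(A+1)\delta_*$. Part (a) now gives (6).

In the example, there are constants $c,C>0$ such that, for $1\le k\le n/2$,

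$$b(C\nu k^{1/2-m})\lesssim\nu\sqrt k,\qquad b(c\nu k^{1/2-m})\gtrsim\nu\sqrt k.$$

For the first bound, approximate $\epsilon$ by deleting its first $k$ coordinates. Markov's inequality then bounds the median of $d$, and Lemma 2 bounds its mean. For the second, the first $k$ coordinates of a vector in $\ell B$ have norm at most $\ell k^m$.

Suppose $\beta<m$. Truncating $g^*$ at $k$, and looking at its coordinates in $(k,2k]$, give respectively

$$a(Ck^{m-\beta})\lesssim k^{-\beta},\qquad a(ck^{m-\beta})\gtrsim k^{-\beta}.$$

Take $k\asymp n^{1/(2\beta+1)}$, $s_*=ck^{m-\beta}$ and $\ell_*=c\nu k^{1/2-m}$. The two lower bounds give the first hypothesis of (6). The two upper bounds, used at constant multiples of $k$, give the second.

Suppose $\beta>m$. Then $P(g^*)\asymp1$, and $a(P(g^*)/2)\gtrsim1$ because boundedly many coordinates carry most of $P(g^*)$. Taking $s=P(g^*)$ and $\ell=C\nu$ gives $\delta_2^-\lesssim\nu$, so (c) applies.

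For the worst error, let $k\asymp n^{1/(2m+1)}$. Taking $s=P(g^*)$ and $\ell=C\nu k^{1/2-m}$ gives $\delta^+\lesssim k^{-m}$. Conversely, if $F$ is below a small multiple of $k^{-m}$, then $s\gtrsim1$ and $\ell\gtrsim k^{-2m}$. A small multiple of $k^{-m}e_k$ then lies in both balls. So $\delta^+\asymp k^{-m}$, and (a) and (b) apply.

## 3.3 Quadratic penalties

Suppose $P^2$ and $Q^2$ are both quadratic forms and $Q\in[P]_\kappa$. An example is kernel ridge regression with two kernels whose norms are equivalent. Then

$$\mathcal E(Q)\lesssim\kappa\,G^{1/3}(\mathcal E(P)+\nu)^{2/3},$$

and the exponent $2/3$ cannot be increased.

**Proof**

Write $P(g)^2=\langle g,Mg\rangle$ and $Q(g)^2=\langle g,M'g\rangle$. By Lemma 0, we may use the fits $S_ty$, where $S_t=(I+tM)^{-1}$. Let $\delta=\mathcal E(P)+10\nu$.

If $E\|\epsilon\|\le\delta$, the unpenalized fit has mean error at most $\min(\delta,G)$, and we are done. Otherwise $\delta<G$. No fit changes the noise in $\ker M$, so $\lim_{t\to\infty}E\|S_t\epsilon\|\le\mathcal E(P)$. Hence $E\|S_{t_0}\epsilon\|=\delta$ for some $t_0>0$.

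For $t\le t_0$, the matrix $S_{t_0}S_t^{-1}$ is a contraction. If $\xi$ is a unit vector along $S_{t_0}Mg^*$, it follows that

$$\|S_ty-g^*\|\ge\|S_{t_0}\epsilon-tS_{t_0}Mg^*\|\ge\|S_{t_0}\epsilon\|-|\langle S_{t_0}\epsilon,\xi\rangle|.$$

By Lemma 2, there is an outcome at which the right side is at least $\mathcal E(P)+4\nu$, while

$$\hat{\mathcal E}(P)\le\mathcal E(P)+3\nu,\qquad|\langle\epsilon,g^*\rangle|\le3\nu\|g^*\|,\qquad\|\epsilon\|\le4\sigma.$$

At this outcome, $u=S_ty$ is within $\delta$ of $g^*$ for some $t>t_0$. By (3),

$$t_0P(u)^2\le tP(u)^2=\langle y-u,u\rangle\lesssim G\delta.$$

From now on, treat $u$ as a fixed vector.

Let $S'=(I+\theta t_0M')^{-1}$ with $0<\theta\le1$. Then $0\preceq S'\preceq S_{t_0}/\theta$, so $\operatorname{tr}S'^2\le\theta^{-2}\operatorname{tr}S_{t_0}^2$. Since $E\|S_{t_0}\epsilon\|^2\le\delta^2+\nu^2$, we get $E\|S'\epsilon\|\lesssim\delta/\theta$. The bias satisfies

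$$\|(I-S')g^*\|\le\delta+\sqrt{\theta t_0}\,Q(u)\lesssim\delta+\kappa\sqrt{\theta G\delta}.$$

The choice $\theta=(\delta/G)^{1/3}$ gives the bound.

For sharpness, use (5) with $L=\tau^{-2/3}$, and let

$$Q(g)^2=P(g)^2+(g_1+Lg_2)^2\le3P(g)^2.$$

Consider the fit for $\frac t2Q^2$. If $t\le L^{-2}$, its last block has norm at least $\|\epsilon_{3:n}\|/(1+L)$. If $t>L^{-2}$ and $\|\Delta\|\le1/(8L)$, the second normal equation gives

$$\epsilon_2-\hat g_2=tL(\hat g_1+2L\hat g_2)\ge1/(2L).$$

This requires $\epsilon_2\ge3/(8L)$, which has vanishing probability because $\nu L\to0$. So $\mathcal E(Q)\gtrsim\tau^{2/3}$, while $\mathcal E(P)\lesssim\tau$.

## 3.4 The ridge perturbation

We return to the ridge term, with $v=2$. (A similar term is used by Feng and Simon, arXiv:1903.12297.) Let the $x_i$ be i.i.d. from $\mu$ and independent of the noise. Let $\bar{\mathcal E}$ be the oracle error averaged over the design as well, and put

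$$Q(g)^2=P(g)^2+\frac w2\|g\|_\mu^2,\qquad\|g\|_\mu^2=\int g^2d\mu.$$

Assume that minimizers exist and that the suprema below are measurable.

(i) Suppose $\|g\|_\infty\le P(g)$ on $\mathcal G$, and $\|g^*\|_\mu>0$. Then

$$\bar{\mathcal E}(Q)\le C\big(\bar{\mathcal E}(P)+n^{-1/2}\big),$$

where $C$ depends only on $w$, $\sigma$, $\|g^*\|_\mu$ and $\|g^*\|_\infty$.

(ii) For every $w>0$, there is a sequence of problems with $\sigma=P(g^*)=1$ and $\|g\|_\mu\le C_wP(g)$ on $\mathcal G$ for which

$$\bar{\mathcal E}(P)\lesssim\sqrt{\log n/n},\qquad\bar{\mathcal E}(Q)\gtrsim n^{-1/4}.$$

**Proof of (i)**

The key point is that the oracle error controls the Gaussian complexity of the whole unit ball. That complexity in turn controls

$$\eta=\sup_{P(g),P(h)\le1}|\langle g,h\rangle_\mu-\langle g,h\rangle|.$$

Let $\Omega$ be the event that $\|g^*\|\ge\|g^*\|_\mu/2$ and $\|\epsilon\|\le2\sigma$. By Chebyshev's inequality, $Pr(\Omega^c)\le C/n$.

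Work on $\Omega$. Let $\hat g$ and $\hat f$ be the fits for $\lambda P^2$ and $\lambda Q^2$, with $\lambda>0$. Put $\Delta=\hat g-g^*$ and $R=\|\Delta\|+|\langle\epsilon,g^*\rangle|$. We claim that

$$P^*(\epsilon)\le CR,\qquad\hat{\mathcal E}(Q)\le C(R+\eta).\tag{7}$$

Both left sides are at most $\|\epsilon\|$, so we may assume $\|\Delta\|\le\|g^*\|/2$. Then $S=P(\hat g)\ge\|\hat g\|\ge1/C$. Stationarity under rescaling of $\hat g$, together with (3), gives

$$2\lambda S^2=\langle y-\hat g,\hat g\rangle\le CR.$$

Hence $\lambda S\le CR$. The first-order condition gives $P^*(y-\hat g)\le2\lambda S$, and also $P^*(\Delta)\le\|\Delta\|$. This proves the first claim in (7).

Let $h=\hat f-\hat g$. Both criteria are strongly convex in $\|\cdot\|$. Adding the two resulting inequalities,

$$\|h\|^2\le\frac{\lambda w}2\big(\|\hat g\|_\mu^2-\|\hat f\|_\mu^2\big)\le-\lambda w\langle\hat g,h\rangle_\mu\le\lambda wS\big(\|h\|+\eta P(h)\big).$$

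Stationarity of $\hat f$ under rescaling, with (3), gives $2\lambda P(\hat f)^2\le C(R+\|h\|)$. Therefore

$$\lambda SP(h)\le\tfrac32\lambda S^2+\tfrac12\lambda P(\hat f)^2\le C(R+\|h\|).$$

So $\|h\|^2\le CR\|h\|+C\eta(R+\|h\|)$, which gives $\|h\|\le C(R+\eta)$. This proves the second claim.

Take the infimum over $\lambda$ in (7), and then take expectations. The contribution of $\Omega^c$ is $O(n^{-1/2})$, so

$$EP^*(\epsilon)\le C\big(\bar{\mathcal E}(P)+n^{-1/2}\big),\qquad\bar{\mathcal E}(Q)\le C\big(\bar{\mathcal E}(P)+E\eta+n^{-1/2}\big).$$

For a class of functions bounded by one and independent random signs $\xi_i$, symmetrization and contraction give

$$E\sup_g\big|\|g\|_\mu^2-\|g\|^2\big|\le8E\sup_g\Big|\frac1n\sum_i\xi_ig(x_i)\Big|$$

(Ledoux and Talagrand, *Probability in Banach Spaces*, 1991, Lemma 6.3 and Theorem 4.12). Polarization and Jensen's inequality then give $E\eta\le16\sqrt{\pi/2}\,EP^*(\epsilon)/\sigma$. Combining the bounds proves (i).

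**Proof of (ii)**

Let $p=\lceil\sqrt n\rceil$ and $A^2=1+6/w$. With probability $1-n^{-3}$, the features $(\varphi_1,\dots,\varphi_p)$ are independent random signs. Otherwise they all equal $An^{3/2}$. For $g=\sum_j\beta_j\varphi_j$, let $P(g)=\|\beta\|_1$, and take $g^*=\varphi_1$. Then

$$\|g\|_\mu^2=(1-n^{-3})\|\beta\|_2^2+A^2\Big(\sum_j\beta_j\Big)^2\le(1+A^2)P(g)^2.$$

The singular values of an $n\times p$ matrix of independent signs are within $C(\sqrt p+t)$ of $\sqrt n$ with probability at least $1-2e^{-t^2}$ (Vershynin, *High-Dimensional Probability*, 2018, Theorem 4.6.1). So with probability $1-O(n^{-2})$, the rare point is not sampled and the empirical Gram matrix has eigenvalues in $[1/2,2]$. Work on this event. Its complement contributes $O(n^{-2})$ to $\bar{\mathcal E}(P)$, because $\hat{\mathcal E}(P)\le\|\epsilon\|$.

For the Lasso, take $\lambda=2\max_j|\langle\epsilon,\varphi_j\rangle|$. The usual argument gives

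$$\|\Delta\|^2\le\frac\lambda2\|\hat\beta-\beta^*\|_1+\lambda(1-\|\hat\beta\|_1)\le\frac{3\lambda}2|\hat\beta_1-1|\le3\lambda\|\Delta\|.$$

Hence $\bar{\mathcal E}(P)\lesssim\sqrt{\log n/n}$.

Now take the fit for $\lambda Q^2$, at any $\lambda\ge0$. If $\|\hat\beta-\beta^*\|_1>1/2$, then $\|\Delta\|\ge(8p)^{-1/2}$. Otherwise $\|\hat\beta\|_1\le3/2$, $\sum_j\hat\beta_j\ge1/2$, and every $\hat\beta_j\ge-1/2$. The first-order condition then gives, for every $j$,

$$\langle\epsilon-\Delta,\varphi_j\rangle\ge\lambda\Big(-3+\frac w2(A^2-1)\Big)=0.$$

It follows that

$$2\|\Delta\|^2\ge\sum_j\langle\Delta,\varphi_j\rangle^2\ge\sum_j\min\{\langle\epsilon,\varphi_j\rangle,0\}^2.$$

The last sum does not depend on $\lambda$. By symmetry, with probability at least $1/2$ it is at least $\frac12\sum_j\langle\epsilon,\varphi_j\rangle^2\ge\|\epsilon\|^2/4$. Here $\epsilon$ is the projected noise, so $n\|\epsilon\|^2\sim\chi^2_p$. Thus, with probability bounded away from zero, every $\lambda$ has error at least a constant times $\min\{p^{-1/2},\sqrt{p/n}\}\asymp n^{-1/4}$. This proves (ii).
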